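# Finding Minimum-Cost Flows by Speculative Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a network with $m$ arcs and arbitrary real data, in which every uncapacitated arc has nonnegative cost. Let $k$ be the number of nonzero demands plus the number of finite capacities. The known strongly polynomial methods find a minimum-cost flow by about $k$ shortest path computations, and so take about $km$ time. We give a randomized, always correct, strongly polynomial algorithm whose expected running time is $(m\sqrt k+k^2)\,m^{o(1)}$. The algorithm scales costs, but it performs most scaling steps on small networks built from predicted prices, and it examines the whole network only $\sqrt k\,m^{o(1)}$ times. We also show that an $O(m^{2-\delta})$-time algorithm for real costs and polynomially bounded integer demands, where $0<\delta\le 2/3$, would give an $m^{2-\delta/2+o(1)}$ expected time bound for the general minimum-cost circulation problem.

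## 1. Introduction

An instance of the *minimum-cost flow problem* consists of a directed graph with $n$ vertices and $m$ arcs, a real *cost* $c(e)$ and a *capacity* $u(e)\in[0,\infty]$ for each arc, and a real *demand* $b(v)$ for each vertex. The demands sum to zero, and no vertex is isolated. We seek a function $f$ on the arcs that minimizes $\sum_e c(e)f(e)$ subject to

$$0\le f(e)\le u(e)\quad\text{for every arc } e, \tag{1}$$

$$\text{the net flow into } v \text{ is } b(v)\quad\text{for every vertex } v. \tag{2}$$

We assume that arcs of infinite capacity have nonnegative cost. We denote by $k$ the number of nonzero demands plus the number of finite capacities. Real data are only added, subtracted, halved and compared, at unit cost. We also use random bits and the usual operations on short integers. "With high probability" means with probability $1-m^{-a}$, for a constant $a$ as large as needed.

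Ahuja, Goldberg, Orlin and Tarjan [1] placed a capacity-scaling loop inside the cost-scaling loop of Goldberg and Tarjan [10]. They obtained a time bound of $O(nm\log\log U\log(nC))$ for integer capacities at most $U$ and integer costs at most $C$ in magnitude. They also showed that the bound improves when one side of a transportation problem is small. For polynomially bounded integer data, the problem can now be solved in $m^{1+o(1)}$ time [4,6], and a recent preprint gives near-linear time [18].

For real data the situation is different. Tardos [16] gave the first strongly polynomial algorithm, and the best published bound known to us is still that of Orlin [13]. If his analysis is applied only to vertices of nonzero demand, it gives $O(k\log m)$ shortest path computations, and hence $km$ time up to logarithmic factors. Dadush, Orlin, Sidford and Végh [8] used the new integer algorithms to speed up strongly polynomial *maximum* flow on networks with few capacitated arcs. Their work does not treat costs.

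Our main result (Theorem 6.4) is a Las Vegas algorithm with expected running time

$$(m\sqrt k+k^2)\,m^{o(1)}. \tag{3}$$

This improves on $km$ by a polynomial factor whenever $m^{\epsilon}\le k\le m^{1-\epsilon}$. For $k\le m^{2/3}$, the whole flow costs about as much as $\sqrt k$ shortest path trees. The algorithm has four ingredients:

(1) An inner capacity-scaling loop that handles all scales of the demands in almost-linear total time, provided that the costs are small integers.

(2) A random system of clusters that predicts the optimal prices. Each vertex goes through only $m^{o(1)}$ predictions over all cost scales.

(3) A construction of a small network whose optimal prices are nearly correct, provided that few predictions are about to fail.

(4) An outer cost-scaling recursion that works on small networks without knowing whether they are correct, and checks its work on larger ones.

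Ingredient (1) combines Orlin's contraction argument with the interior point data structures of [5,12]. Its periodic rebuilding is modeled on [6]. Ingredient (2) uses random ranks and random parents as in work on distance oracles and dynamic spanners [3,7,17]. Other borrowed ideas are credited where they occur.

Bound (3) gives nothing new when $k$ is close to $m$. For that case we prove a reduction, not an unconditional bound. The general problem reduces to $O(m/k)$ instances solvable in time (3) and $O(m/k)$ instances with real costs and polynomially bounded integer demands (Theorem 7.1).

Section 2 puts the problem into a standard form. Section 3 develops the inner loop. Section 4 constructs the predictions, and Section 5 the small networks. Section 6 gives the main algorithm. Section 7 contains the reduction, and Section 8 some remarks.

## 2. The Transportation Problem

A *transportation network* is an uncapacitated network with the following properties.

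- The vertices of negative demand, called *sources*, have no entering arcs. The vertices of positive demand, called *sinks*, have no leaving arcs. Sources and sinks are *terminals*.
- Every source reaches every sink, and every vertex is reachable from a source.
- Arcs not incident to terminals have nonnegative cost.
- No nonempty proper subset of the terminals has total demand zero.

We convert the given instance to this form as follows. As in [1], replace each arc $(v,w)$ of finite capacity $u$ and cost $c$ by a new vertex of demand $-u$, and add $u$ to $b(v)$. The new vertex has an arc to $v$ of cost $\max\{0,-c\}$ and an arc to $w$ of cost $\max\{0,c\}$.

Next add a vertex joined to every vertex in both directions, by arcs whose cost exceeds the sum of all other costs. An optimal flow uses these arcs only if the instance is infeasible. Add an infinitesimal $\iota$ to every nonzero demand, and balance the total at the added vertex. Demands are now ordered pairs, compared lexicographically. Setting $\iota=0$ in an optimal flow gives an optimal flow for the original demands.

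Finally, move each nonzero demand to a pendant terminal attached by an arc of cost zero, and replace each vertex of large degree by a cycle of cost zero. The result has size $O(m)$, bounded degree, nonnegative costs and $O(k)$ terminals. Until Section 7, $k$ denotes the number of terminals.

A *pair* $(u,v)$ consists of a source and a sink. We write $d$ for shortest path distance. For *prices* $y$, the *reduced cost* of an arc is $c_y(v,w)=c(v,w)+y(v)-y(w)$, and $d_y$ is defined in the same way. A *shipment* is a nonnegative function on the pairs that meets the demands. Prices on the terminals are *optimal* if $d_y\ge0$ on all pairs and some shipment uses only pairs with $d_y=0$. We normalize terminal prices to be zero at one fixed source, and $\|\cdot\|$ is the maximum norm on the terminals.

**Lemma 2.1.** Suppose that $d_y\ge-\varepsilon$ on all pairs, and that some shipment uses only pairs with $d_y\le\varepsilon$. If $y^*$ is optimal, then $\|y-y^*\|\le k\varepsilon$.

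*Proof.* Let $z=y^*-y$. If the claim fails, the sorted values of $z$ have a gap larger than $\varepsilon$. Let $A$ be the set of terminals above the gap. A pair $(u,v)$ used by the given shipment has $z(v)\le z(u)+\varepsilon$. Thus this shipment sends nothing into $A$, and $b(A)\le0$. A pair used by an optimal shipment has $z(u)\le z(v)+\varepsilon$, so $b(A)\ge0$. This contradicts the last property of a transportation network. □

In particular, $y^*$ is unique. The same property shows that the pairs used by any shipment connect all the terminals.

The *extension* of $y$ gives each vertex $w$ the price $\min_u\{y(u)+d(u,w)\}$, where $u$ ranges over the sources. One run of Dijkstra's algorithm computes it, and it makes all reduced costs nonnegative. We regard $y^*$ as extended, which does not alter it on the terminals. The extension of $y$ is within $\|y-y^*\|$ of $y^*$ at every vertex.

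We write $\sigma$ for the reduced cost under $y^*$ of an arc, path or pair, and call the object *tight* if $\sigma=0$. We call $\|y-y^*\|$ the *error* of $y$.

## 3. Capacity Scaling for Small Integer Costs

**Theorem 3.1.** Suppose that a transportation network has $m$ arcs, any number of terminals, and nonnegative integer costs bounded by $m^{O(1)}$. Then $y^*$ can be computed in $m^{1+o(1)}$ expected time.

We use three known deterministic results. In them, $\alpha=m^{o(1)}$ and arc lengths $\ell$ lie between $m^{-O(1)}$ and $m^{O(1)}$. Flows in (B) may have either sign, and $\|\phi\|_\ell=\sum_e\ell(e)|\phi(e)|$.

(A) [4,6] A minimum-cost flow problem with $h$ arcs and integer data bounded by $N$ can be solved in $h^{1+o(1)}\log^{O(1)}N$ time.

(B) [5] Let $q,\nu\in[m^{-o(1)},1]$. A circulation can be maintained under changes to the lengths $\ell$ and to polynomially bounded gradients $g$. On request, the data structure does one of two things. It makes a *move*, adding a circulation $\phi$ with $g\cdot\phi=-q\nu$ and $\|\phi\|_\ell\le\nu$. Or it certifies that $g\cdot\phi\ge-\alpha q\|\phi\|_\ell$ for all circulations $\phi$. It reports an arc $e$ once its flow has changed by $\nu/\ell(e)$, and it can return the flow on any arc. The amortized time and number of reports per operation are $m^{o(1)}$.

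(C) [12] Under insertions and deletions of edges of an undirected graph, a forest $F$ can be maintained explicitly in $\alpha$ amortized time per update. Its vertices and edges are copies of those of the graph, with at most $\alpha$ copies of each. Any two vertices at distance $x$ have copies joined in $F$ by a path of length at most $\alpha x$.

Add a vertex $o$, joined to every vertex in both directions by arcs of an integer cost $C_1=m^{O(1)}$ that exceeds every finite distance. Fix integer optimal prices $y^*$ for the enlarged network; on the terminals they are unchanged. Then $0\le\sigma(e)\le W$, where $W=3C_1$.

The algorithm keeps a number $x(e)$ on each arc, initially $1/W$, and an approximation $\bar x(e)$. To *refresh* $e$, it raises $x(e)$ to $1/W$ if $x(e)$ is smaller, and sets $\bar x(e)=x(e)$. If now $x(e)\ge m^3$, it declares $e$ permanently *free*. On free arcs $x$ may take any real value.

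A nonfree arc has $\ell=1/\bar x$ and $g=c-1/\bar x$. A free arc has $\ell=\zeta$ and $g=c$. The parameters are

$$\beta=\frac1{4nW},\quad \zeta=\frac1{2nm^6},\quad D=\lceil\log\log m\rceil,\quad K=n^{1/D},\quad q=\frac{\varepsilon}{\alpha},\quad \nu=\frac q{40},$$

where $\beta$ is rounded down to a power of two and $\varepsilon=m^{-o(1)}$ is fixed in Lemma 3.4. The cited results have $\alpha=\exp(\log^{1-\Omega(1)}m)$, so $\alpha^D=m^{o(1)}$. We shall refresh often enough that every nonfree arc always satisfies

$$|x-\bar x|\le (q/4)\,\bar x,\quad\text{and hence}\quad |1/x-1/\bar x|\le (q/2)\,\ell. \tag{4}$$

A *component* is a connected component of the free arcs. Each component containing a terminal has a terminal as its representative. There is a scale $\Delta$, initially infinite. A component $Z$ is *active* if $|b(Z)|\ge\beta\Delta$. The algorithm also keeps sets $\Pi_0,\dots,\Pi_D$ of paths of $F$, each path having a flow rate. A path is *dropped* when one of its edges leaves $F$. A refresh counts as a deletion and an insertion in (C).

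*Step 1 (begin phase).* If every component has demand zero, stop. If none is active, set $\Delta=\max_Z|b(Z)|/\beta$. Let $b'$ put $b(Z)/\Delta$ at the representative of each $Z$. Form $\hat b$ by rounding the active entries of $b'$ to multiples of $\beta$, omitting the others, and balancing the total at $o$. Let $a$ be the number of nonzero entries of $\hat b$. Set $\tau=0$.

*Step 2 (center).* Request moves from (B) until it gives a certificate.

*Step 3 (reroute).* Choose a random level in $\{0,\dots,D\}$, which is at most $i$ with probability $p_i=\max\{K^{i-D},1/a\}$. The first time in a phase, choose level zero. If the level is $i$, empty $\Pi_i,\dots,\Pi_D$. Then let $\Pi_i$ route the part of $\hat b$ not routed by the earlier sets, with total rate times length within a factor $2\alpha$ of the minimum.

*Step 4 (advance).* Let $P$ be the total rate times length of all the paths. Let $h$ be the largest power of two with $hP\le\nu$, or $1-\tau$ if this is smaller. Add $h$ times the path flows to $x$, and add $h$ to $\tau$. If $\tau<1$, go to Step 2. Otherwise halve $\Delta$ and go to Step 1.

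A pass through Steps 2–4 is an *iteration*. If the number of iterations, moves and refreshes reaches $m^2$, we start again.

**Lemma 3.2.** In Step 1, every entry of $b'$ has magnitude at most $m^5$. The sum of $a$ over all phases is $O(m\log m)$.

*Proof.* For each component $Z$, take the absolute difference between $b(Z)/\Delta$ and the net flow of $x$ into $Z$. The sum of these differences is initially $O(m)$. Merging components does not increase it. A refresh, a phase, or a resetting of $\Delta$ increases it by $O(1)$. Hence it is $O(m^2)$ at the start of any phase. Arcs between components have $x\le2m^3$, and the first claim follows. Since $b(Z)/\Delta$ doubles in each phase, each of the fewer than $2n$ components that ever exist is active in $O(\log m)$ phases. □

Define the potential

$$\Phi=\sum_{e\text{ nonfree}}\big(\sigma(e)x(e)-\ln x(e)\big)-\sum_{e\text{ free}}\ln(2m^3).$$

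Initially $\Phi=O(m\log m)$, and always $\Phi\ge-O(m\log m)$. Let $R$ be the minimum of $\|\phi\|_\ell$ over signed flows with net inflow $\hat b$, measured at the end of Step 2.

**Lemma 3.3.** Every free arc is tight. A refresh does not increase $\Phi$. A move decreases it by at least $q\nu/2$. Step 4 increases it by at most $2\varepsilon\nu+h-hR/2$.

*Proof.* We use induction on time. The bounds for earlier steps give $\Phi=O(m^2)$. Thus $\sigma(e)x(e)=O(m^2)$ when $e$ is freed, and the integer $\sigma(e)$ must be zero.

The function $\sigma x-\ln x$ is nonincreasing for $x\le1/W$, which gives the claim about refreshes. A circulation $\phi$ has $\sigma\cdot\phi=c\cdot\phi$, so (4) gives the claim about moves.

By duality, the certificate in Step 2 implies that there are prices $y$ with $|g(v,w)+y(v)-y(w)|\le\varepsilon\ell(v,w)$ on all arcs. There are also prices $z$ with $|z(v)-z(w)|\le\ell(v,w)$ and $\hat b\cdot z=R$. Let $y'=y+z/2$. Then $c_{y'}\ge0$ on nonfree arcs, and $|c_{y'}|\le\zeta$ on free arcs.

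Take an optimal flow, divide it by $\Delta$, move the demands along free arcs to the representatives, and cancel cycles. This gives a flow $f$ with net inflow $b'$. It uses only tight arcs, is nonnegative on nonfree arcs, and has entries of magnitude at most $nm^5$. Therefore

$$b'\cdot(y'-y^*)=\sum_ef(e)\big(\sigma(e)-c_{y'}(e)\big)\le 1/2.$$

The arcs at $o$ keep $y'-y^*$ within $W$ of its value at $o$, and $\|\hat b-b'\|_1\le2n\beta$. Thus $\hat b\cdot(y'-y^*)\le1$, that is, $\hat b\cdot(y-y^*)\le1-R/2$.

The path flow $\phi$ has net inflow $\hat b$. The derivative of $\Phi$ along it is

$$c_y\cdot\phi-\sum_{e\text{ nonfree}}\frac{\phi(e)}{x(e)}+\hat b\cdot(y-y^*)\ \le\ 2\varepsilon P+1-R/2 .\qquad\square$$

**Lemma 3.4.** For a suitable $\varepsilon=m^{-o(1)}$, the expected number of iterations and moves is $m^{1+o(1)}$.

*Proof.* For an iteration $t$, let $t_i\le t$ be the latest iteration of level at most $i$. Note that $t_D=t$. When $\Pi_i$ is built, its cost is at most $2\alpha$ times the sum of $R$ and the costs of the earlier sets. A path does not change length before it is dropped. Hence $P\le(2\alpha+1)^{D+1}\max_iR(t_i)$.

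The *class* of an iteration is $\lfloor\log_KR\rfloor$. There are $O(D)$ possible classes. Call $t$ *good* if no $t_i$ has a higher class than $t$. In a good iteration $P\le AR$, where $A=K(2\alpha+1)^{D+1}$.

Let $N_v$ be the expected number of iterations of class at least $v$, and $N^*$ the expected number of good iterations. The class is determined before the level is drawn. An iteration other than the first of its phase has level at most $i$ with probability $p_i$. It then serves as $t_i$ for at most $1/p_i$ iterations in expectation. The first iteration of a phase serves for at most $a$ in expectation.

By Lemma 3.2, the expected number of iterations whose $t_i$ has class above $v$ is therefore at most $N_{v+1}+O(m\log m)$. It follows that

$$N_v\le N^*+(D+1)\big(N_{v+1}+O(m\log m)\big).$$

So the expected number of iterations is at most $A'(N^*+O(m\log m))$, where $A'=D^{O(D)}$.

Every good iteration that does not end a phase has $hR/2\ge\nu/(4A)$. Summing Lemma 3.3 gives

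$$\frac{\nu N^*}{4A}\le O(m\log m)+2\varepsilon\nu A'\big(N^*+O(m\log m)\big).$$

With $\varepsilon=1/(16AA')$ we obtain $N^*=m^{1+o(1)}$. This bounds the iterations, and Lemma 3.3 then bounds the moves. □

*Proof of Theorem 3.1.* At termination all terminals lie in one component. Its arcs are tight, so they determine $y^*$. It remains to implement the steps.

To route a demand with $j$ nonzero entries, mark all copies of the $j$ vertices in $F$. Using dynamic trees [2,15], compress the subforest they span into $O(\alpha j)$ edge-disjoint paths. Identify the copies of each marked vertex, round the lengths to powers of two, and apply (A). By (C), this gives the approximation required in Step 3, in $jm^{o(1)}$ time.

Level zero has $j=a$ and is drawn with probability $1/a$. The demand at a level $i>0$ comes from paths dropped since the last iteration of lower level. Since $p_i\le Kp_{i-1}$, each dropped path contributes to $O(KD)$ such computations in expectation. A deletion from $F$ drops at most $D+1$ paths.

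We perform Step 4 lazily. Let $\nu'=\nu/(\alpha(D+1))$.

- A path passes its pending flow to its edges when that flow times the path length reaches $\nu'$, or when the path is discarded. A heap ordered by $\tau$ finds these times.
- An edge of $F$ passes its flow to its arc when the total absolute flow it has received, times its length, reaches $\nu'$, or when it is deleted. Path additions and path minima find these edges.
- A nonfree arc is refreshed when the corresponding total reaches $\nu$, or when (B) reports it.

The relative change hidden from $\bar x(e)$ is then at most $6\nu$, even during a move or an advance. This gives (4). The number of threshold crossings is at most $m^{o(1)}$ times the number of iterations and moves.

Thus the expected work is $m^{1+o(1)}$, and a restart has probability $o(1)$. Apart from $\Delta$ and the $b(Z)$, all numbers are polynomially bounded and need only polylogarithmically many bits. □

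**Corollary 3.5.** In a feasible uncapacitated network with real demands, a feasible flow can be found in $m^{1+o(1)}$ expected time.

*Proof.* Give the original arcs independent random costs in $\{1,\dots,m^2\}$, and convert as in Section 2, omitting the degree reduction. Add such random numbers to the costs of the expensive arcs as well.

We use the usual isolation argument (see [9]). Given the other costs, at most one value of $c(e)$ admits both an optimal flow using $e$ and one avoiding it. So with probability $1-O(1/m)$ all optimal flows have the same support. In that case the optimum is unique and its support is a tree containing all terminals.

Every tight path from a source to a sink lies in this tree, since otherwise a little flow could be shifted onto it. Hence Theorem 3.1 identifies the tree, which determines the flow. We check the result and repeat if necessary. □

From now on $m$ is the size of the main instance and $M$ is a power of two with $M=\Theta(m^3)$.

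**Corollary 3.6.** Let $H$ be a transportation network with $h\le m^{O(1)}$ arcs, real costs and optimal prices $y^H$. Given terminal prices $y$, a procedure $\mathit{sharpen}(H,y)$ returns $y'$ and $t$ with

$$\|y'-y^H\|\le t\le\|y-y^H\|/M^6$$

in $hm^{o(1)}$ expected time.

*Proof.* Let $N=O(h)$ be a power of two bounding the number of vertices. Replace $y$ by its extension. Find the least $\varepsilon\ge0$ such that the demands can be met using arcs with $c_y\le\varepsilon$. This takes a binary search among the reduced costs, using Theorem 3.1 with costs zero and one. The value $\varepsilon$ is at most twice the original error. By Lemma 2.1, the present error is at most $t=N^2\varepsilon$. If $t=0$, we are done.

To halve an error bound $t$, extend $y$, and round each $\min\{c_y(e),2t\}$ down to a multiple of $t/(2N^2)$. For these costs, the prices $y^H-y$ satisfy the hypothesis of Lemma 2.1 with $\varepsilon=t/(2N)$. Compute the optimal prices for these costs by Theorem 3.1 and add them to $y$. The error is now at most $t/2$. Repeat this $O(\log m)$ times. □

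## 4. Predicting the Optimal Prices

Let $G$ be the network produced in Section 2, and let $G(\theta)$ consist of the arcs with $\sigma\le\theta$. These graphs do not depend on our random choices, and at most $m+1$ of them are distinct.

Call two vertices *related* if one reaches the other in $G(\theta)$. Let $B(w,i)$ be the set of vertices within $i$ steps of $w$ under this relation. Every $B(w,1)$ contains a terminal.

In this section let $D=\lceil\sqrt{\log n}\rceil$ and $K=2^D$. We fix $O(K\log m)$ independent *trials*, to be used for all $\theta$. A trial consists of a random order of the terminals and an independent random order of the vertices.

In a given trial, let $z_i(w)$ be the first terminal in $B(w,i)$. For $1\le i<4D$ and a terminal $z$, the set $C=\{w:z_i(w)=z\}$ is a *cluster* with *center* $z_C=z$. If $w\in C$, we call $(w,C)$ a *membership*. Each vertex has at most $J=m^{o(1)}$ memberships.

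A membership $(t,C)$ of a terminal is a *port* if $z_{i-1}(t)=z_{i+1}(t)$. In that case $B(t,1)\subseteq C$. A cluster containing the source $u$ is a *home* of $u$ if $z_{i-2}(u)=z_{i+2}(u)$. In that case every terminal related to $u$, including $u$ itself, has a port in the cluster.

The *chain* of $(w,C)$ is the sequence $w=w_i,w_{i-1},\dots,w_0=z$. Here $w_{l-1}$ is the first vertex of $B(z,l-1)$ related to $w_l$. The link between them is *forward* if $w_{l-1}$ reaches $w_l$, and *backward* otherwise. These directions are part of the chain.

The *prediction* $\pi_C(w)$ is the sum of the distances in $G(\theta)$ along the links, with backward links counted negatively. A chain *survives* at $\lambda\le\theta$ if every link has a path in its direction in $G(\lambda)$. If it does, then

$$|y^*(w)-y^*(z_C)-\pi_C(w)|\le4Dn\lambda. \tag{5}$$

A chain that does not survive at $\lambda$ cannot occur at any threshold $\lambda'\le\lambda$.

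**Lemma 4.1.** Given $G(\theta)$, the clusters and predictions can be computed in $m^{1+o(1)}$ time. With high probability, every source has a home for every $\theta$, and every vertex has only $m^{o(1)}$ different chains over all $\theta$.

*Proof.* To pass from $i-1$ to $i$, sort the vertices at which $z_{i-1}$ is defined, first by $z_{i-1}$ and then by the vertex order. Run Dijkstra's algorithm from each in turn, deleting the vertices reached. If $x$ is the first to reach $w$, it is also the first to reach every vertex on a path from $x$ to $w$, so the distance found is correct. Do the same in the reversed graph, and keep the earlier of the two results.

For a source $u$, there is an $i\in\{2,6,\dots,4D-2\}$ such that $B(u,i+2)$ has at most $K$ times as many terminals as $B(u,i-2)$. So each trial gives $u$ a home with probability at least $1/K$.

A decreasing sequence of sets that is independent of a random order has $O(\log m)$ different first elements with high probability. Apply this to the terminals of $B(w,i)$ as $\theta$ decreases. Apply it also to $B(x,1)\cap B(z,l-1)$ for all $x$, $z$ and $l$. Then $w$ has $(O(\log m))^{i+1}=m^{o(1)}$ chains of length $i$ in each trial. □

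The predictions may make some reduced costs negative. To repair them we use a sampling method of Cohen [7]. In the next two lemmas, a graph has nonnegative costs and positive integer vertex weights. The running time is linear in the size plus the total weight, up to factors polylogarithmic in $m$.

**Lemma 4.2.** Given vertex labels $l(x)$ and a number $q\ge1$, we can compute for each $w$ a *$q$-radius* $\rho(w)\in\mathbb R\cup\{\infty\}$ with the following properties, with high probability. The vertices $x$ with $l(x)+d(x,w)<\rho(w)$ weigh at most $8q$. If $\rho(w)$ is finite, those with $l(x)+d(x,w)\le\rho(w)$ weigh more than $q$.

*Proof.* Sample each unit of weight with probability $1/(4q)$. For each $w$, compute the minimum of $l(x)+d(x,w)$ over sampled $x$. A set of weight at most $q$ is hit with probability at most $1/4$. A set of weight above $8q$ is missed with probability below $1/4$. Take the median of $O(\log m)$ repetitions. □

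The next proof adapts the degree-peeling method of Parnas and Ron [14].

**Lemma 4.3.** Given prices $\pi$, we can compute prices $p$ with $c_p\ge0$ such that the following holds with high probability. For every $y$ with $c_y\ge0$ and every $\tau\ge0$, the weight of the set where $|p-y|>3\tau$ is $O(\log m)$ times the weight of the set where $|\pi-y|>\tau$.

*Proof.* Keep a tolerance $r(w)$, initially zero. The *violation* from $x$ to $w$ is

$$\pi(w)-r(w)-\pi(x)-r(x)-d(x,w).$$

A positive violation is a *conflict*. Let $q$ run down through the powers of two, from above the total weight to one.

At stage $q$, use Lemma 4.2 to find a threshold for each $w$, possibly $-\infty$. The vertices whose violation to $w$ exceeds the threshold weigh at most $8q$. If the threshold is finite, those whose violation is at least the threshold weigh more than $q$. Find a similar threshold for violations from $w$. Increase every $r(w)$ by the larger of its two thresholds, if that is positive.

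Finish with a stage $q=1/2$ in which the thresholds are the maximum violations. No conflict then remains. Set $p(w)=\min_x\{\pi(x)+r(x)+d(x,w)\}$. Then $c_p\ge0$ and $|p-\pi|\le r$.

Call $w$ *bad* if $|\pi(w)-y(w)|>\tau$, and *good* otherwise. A violation between a good $w$ and another good vertex is at most $2\tau-r(w)$. So if stage $q$ first lifts the tolerance of a good $w$ above $2\tau$, then $w$ conflicts with bad vertices of weight more than $q$.

At the start of stage $q$, each vertex conflicts with vertices of weight at most $16q$ in each direction. Count each conflict with the product of the two weights. This shows that the good vertices lifted in one stage weigh at most 32 times as much as the bad vertices. A good vertex that is never lifted has $|p-y|\le3\tau$. □

## 5. Small Networks

Let $\kappa=\lceil\sqrt k\rceil$, $\mu=\lceil n/k\rceil$ and $s=\kappa\mu$. The *size* of a terminal is $\mu$, and that of any other vertex is one. The *$r$-ball* of a source is the set of vertices it reaches by paths with $\sigma\le r$. Every definition and argument given for sources has a mirror image for sinks.

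The algorithm works in *rounds*. A terminal may become *permanently listed*, and some pairs are *stored* together with their distances. A round starts with prices $y$ and a positive bound $\eta$ on their error. It makes the following preparations.

*Step P.1.* Extend $y$. Choose $\theta_0\in[M\eta,2M\eta]$ that is not within $2\eta$ of the reduced cost of any arc. The reduced costs then determine $G(\theta_0)$ exactly.

*Step P.2.* Using reduced costs and sizes, compute a $9s$-radius for the distances from each source. If a source is not yet permanently listed and its radius exceeds $\theta_0/4$, search from it to reduced distance $\theta_0/4$. Store the pairs found, and declare the source permanently listed. Treat sinks likewise.

*Step P.3.* Compute the clusters of $G(\theta_0)$, and fix a home for each source. Give a terminal that occurs in $x$ stored pairs the *weight* $\mu(1+\lceil x/\kappa\rceil)$, and give other vertices weight one. In the subgraph of $G(\theta_0)$ induced by each cluster $C$, use Lemma 4.3 to convert $\pi_C$ into $p_C$. Write $\gamma\ge0$ for reduced distance under $p_C$ in this subgraph.

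*Step P.4.* For each port $(t,C)$ of a terminal that is not permanently listed, compute an $s$-radius $\rho(t,C)$, using $\gamma$ and sizes.

*Step P.5.* Call a stored pair *live* if its reduced cost under $y$ is at most $\theta_0/2$. Its shortest path lies in the home of its source, and we assign it to that cluster. Sort the live pairs by $\gamma$, both globally and at each membership.

A search in Step P.2 visits vertices of total size $O(s)$ and stores $O(\kappa)$ pairs. It stores all pairs of that terminal with $\sigma\le\theta_0/8$. So there are $O(k\kappa)$ stored pairs, and the total weight is always $O(n)$. For any terminal not permanently listed, the $(\theta_0/3)$-ball has size greater than $9s$. In particular, all radii in Step P.4 are finite.

For the analysis, define the *deviation*

$$\delta(w,C)=y^*(w)-y^*(z_C)-p_C(w).$$

We omit $C$ when it is clear. A path from $x$ to $w$ in $C$ satisfies

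$$\sigma=\gamma+\delta(x)-\delta(w). \tag{6}$$

Let $\lambda_0\ge0$ be least such that the memberships with $|\delta|>\lambda_0$ weigh at most $s$. Call these memberships *deviant*. At most $\kappa$ of them belong to terminals, and at most $\kappa^2$ live pairs have a deviant end.

For each cluster introduce a vertex $g_C$, with $p_C(g_C)=0$ and $y^*(g_C)=y^*(z_C)$. A port $(u,C)$ of a source has a *port arc* from $u$ to $g_C$, whose reduced cost under $p_C$ is $\rho(u,C)$. The *slack* of the port is the reduced cost of this arc under $y^*$, namely $\rho(u,C)+\delta(u)$. For a sink the arc leaves $g_C$, and the slack is $\rho-\delta$.

**Lemma 5.1.** Every slack is at least $-\lambda_0$. If $r\le\theta_0$ and a port of $t$ has slack greater than $r+\lambda_0$, then the $r$-ball of $t$ has size at most $9s$.

*Proof.* Let $t$ be a source. The vertices $w$ with $\gamma(t,w)\le\rho$ have size greater than $s$, so one of them is not deviant. Since $\sigma\ge0$, equation (6) gives the first claim.

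The $r$-ball lies in $C$. By (6), a nondeviant vertex $w$ in it has $\gamma(t,w)\le r+\lambda_0-\delta(t)<\rho$. Such vertices have size at most $8s$. □

We measure progress within a round by *events*, each of which has a value and a mass. The algorithm does not know the values. There are four kinds:

(i) Each membership of a terminal, with value $|\delta|$ and mass one.

(ii) Each port in Step P.4, with value equal to its slack and mass one.

(iii) Each live pair, with value $\sigma$ and mass $1/k$.

(iv) Each *record* pair, defined in Section 6, with value $\sigma$ and mass one.

Let $\Lambda(\theta,j)$ be the least $\lambda\ge\lambda_0$ such that the events with values in $(\lambda,4\theta]$ have total mass less than $j$.

During a round, some terminals are *temporarily listed*. Their pairs are kept in a set $L$, each with the cost of some path in $G$. We shall always have $|L|\le km^{o(1)}$. "Listed" means permanently or temporarily listed.

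A triple $(y,\theta,L)$ with $0<\theta\le\theta_0$ is *valid* if the following hold:

(V1) The error of $y$ and the number $\lambda_0$ are both at most $\theta/M$.

(V2) Every port of an unlisted terminal has slack at most $\theta$.

(V3) Every pair with a listed end and $\sigma\le\theta/8$ is live, or is in $L$ with its exact distance.

By Lemma 5.1, the initial triple $(y,\theta_0,\emptyset)$ is valid if $\lambda_0\le\theta_0/M$.

Centers are terminals. So in a valid triple, $y$ gives estimates, accurate to $2\theta/M$, of all slacks and all deviations of terminals. Let $X$ be the set of terminal memberships whose estimated $|\delta|$ exceeds $\theta/2$. Members of $X$ are deviant, and all other terminal memberships have $|\delta|\le\theta$. A live pair is *exposed* if one of its two memberships in its cluster is in $X$.

For an integer $j\ge1$, the network $Q_j(y,\theta,L)$ has the terminals and demands of $G$, the vertices $g_C$, and the following parts.

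(a) A new vertex, with an arc of cost $\theta-y(u)$ from each source $u$ and an arc of cost $y(v)$ to each sink $v$.

(b) An arc for each pair in $L$ and each exposed pair. Also an arc for each of the $jk+\kappa^2$ live pairs of largest $\gamma$ among those with $\gamma\le2\theta$. The other unexposed live pairs with $\gamma\le2\theta$ are *light*.

(c) For each terminal membership $(t,C)\notin X$ lying in fewer than $j$ light pairs, arcs for those pairs. For each one lying in at least $j$, a single arc between $t$ and $g_C$ of reduced cost zero under $p_C$.

(d) The port arcs of the unlisted terminals.

(e) The subgraph of $G$ induced by the vertices of the following memberships. Label $(w,C)$ by the minimum of $\gamma(u,w)-\rho(u,C)$ over ports $(u,C)$ of unlisted sources. Take the $9js$ memberships of smallest label. Do the same for sinks.

We delete vertices not reachable from a source. Part (a) ensures that the result is a transportation network.

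**Lemma 5.2.** For a valid triple, $Q_j$ can be built in $j(k+s)m^{o(1)}$ time, and its optimal prices have error at most $M\Lambda(\theta,j)$.

*Proof.* Parts (b) and (c) are read from the sorted lists, skipping at most $\kappa^2$ exposed pairs. Part (e) takes two truncated runs of Dijkstra's algorithm in a graph of bounded degree. This gives the time bound. Let $\Lambda=\Lambda(\theta,j)$. We first make three observations.

First, every light pair has $\gamma\le3\Lambda$. Otherwise $jk+\kappa^2$ live pairs have $3\Lambda<\gamma\le2\theta$, and at least $jk$ of them have no deviant end. By (6), these have $\sigma\in(\Lambda,4\theta]$. Their mass is at least $j$, which is impossible.

Second, each arc to or from $g_C$ in (c) has reduced cost at least $-4\Lambda$ under $y^*$. Indeed, among the $j$ light partners of a source $u$, some $v$ has $|\delta(v)|\le\Lambda$. Then (6) gives $\delta(u)\ge-4\Lambda$.

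Third, part (e) contains every membership with label below $-2\Lambda$. Let $u$ attain the label of such a membership $(w,C)$. If the slack of $u$ is at most $\Lambda$, then $\delta(w)\le\gamma(u,w)+\delta(u)<-\Lambda$, so $(w,C)$ is deviant. By (V2), fewer than $j$ ports of unlisted terminals have larger slack, and each gives negative labels to at most $8s$ vertices. So there are fewer than $9js$ such memberships.

By Lemma 5.1 and the second observation, every path from a source to a sink in $Q_j$ has reduced cost at least $-8\Lambda$ under $y^*$. We claim that every tight pair $(u,v)$ of $G$ has a path in $Q_j$ of cost at most $d(u,v)+4\Lambda$.

Suppose that the pair has a listed end but is not an arc of $Q_j$ with its exact distance. By (V3) it is live, and it is unexposed. By (6) it has $\gamma\le2\theta$, so it is light. Both ends therefore have arcs at $g_C$ in (c). The path through $g_C$ costs $d(u,v)-\gamma(u,v)\le d(u,v)$.

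Suppose instead that neither end is listed. Both have ports in the home $C$ of $u$. If $\gamma(u,v)\ge\rho(u,C)+\rho(v,C)-4\Lambda$, use the two port arcs. Otherwise, at each vertex of a tight path from $u$ to $v$, the source label and the sink label sum to less than $-4\Lambda$. By the third observation, the whole path is in $Q_j$.

Lemma 2.1, applied to $Q_j$ and the prices $y^*$, now bounds the error by $8k\Lambda$. □

## 6. The Speculative Scaling Algorithm

In each round we give the pairs fresh independent priorities, uniform in $[0,1]$ and generated when first needed. Regard each nondeviant membership $(t,C)$ of a terminal as a link between $t$ and $g_C$. A pair $e$ with $\sigma(e)\le\theta_0$ is a *record* if its ends are not connected by these links together with the pairs $f$ of smaller priority that have $\sigma(f)\le\sigma(e)$.

**Lemma 6.1.** With high probability there are $O(\kappa\log^2m)$ records.

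*Proof.* Contract the links. A pair with $\sigma\le\theta_0$ becomes a loop unless one of its ends is deviant in the home of its source. So the other such pairs touch at most $2\kappa$ vertices, namely $t$ and $g_C$ for each deviant terminal membership $(t,C)$.

We now argue as in [11]. Fix $p\le1/2$ and scan the pairs by increasing $\sigma$. Call a pair *open* if its ends are not connected by scanned pairs of priority at most $p$. An open pair is equally likely to have priority in $[0,p]$ and in $(p,2p]$. The first case happens fewer than $2\kappa$ times, so with high probability the second happens $O(\kappa+\log m)$ times. Every record with priority in $(p,2p]$ is open. With high probability, $O(\log m)$ values of $p$ cover all priorities. □

The next lemma finds prices that are accurate down to the next event, however distant its scale may be.

**Lemma 6.2.** Given a valid triple, we can compute prices of error at most $M\Lambda(\theta,1)$ in $km^{o(1)}$ time.

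*Proof.* We build a forest on the terminals and the vertices $g_C$ by Kruskal's algorithm. Each link prescribes a price difference.

First offer the terminal memberships not in $X$, each prescribing that $t$ exceed $g_C$ in price by $p_C(t)$. Also offer the port arcs of unlisted terminals, each prescribing reduced cost zero.

Next consider the pairs in $L$ and the exposed pairs. Choose $\theta'\in[\theta/16,\theta/8]$ that is not within $2\theta/M$ of any of their reduced costs under $y$. Offer those of reduced cost at most $\theta'$, by increasing priority, each prescribing reduced cost zero. If a pair occurs twice, use its cheaper copy. By (V3), the offered pairs carry exact distances and have $\sigma\le\theta'$.

Any pair with $\sigma\le\theta'$ that is not offered has its ends connected by the first group of links. If neither end is listed, they are connected by ports in the home of the source. Otherwise the pair is live and unexposed, and they are connected by memberships. It follows that the forest connects all terminals, since the tight pairs do. It also follows that every accepted pair is a record.

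The amount by which $y^*$ misses a prescription of the forest is at most $\theta$. This amount is either at most $\lambda_0$ or the value of an event of mass one. It is therefore at most $\Lambda(\theta,1)$. The prices defined by the forest have the claimed error. □

The procedure $\mathit{advance}(j,y,\theta,L)$, where $j$ is a power of two, tries to pass events of total mass $j$. Before it returns any prices, it clips them to within $\theta$ of $y$.

*Step A.1 (predict).* If $\theta=0$, return $y$. If $j=1$, return the prices of Lemma 6.2.

*Step A.2 (speculate).* Let $y_1=\mathit{advance}(j/2,y,\theta,L)$.

*Step A.3 (correct).* Let $(y_2,t)=\mathit{sharpen}(Q_j(y,\theta,L),y_1)$, and let $\theta_1=2Mt$. If $t=0$, return $y_2$.

*Step A.4 (list).* Estimate slacks and deviations using $y_2$. For each cluster $C$, let $F_C$ be the set of $w$ for which the estimate of $\delta(v)-\gamma(w,v)$ exceeds $\theta_1/8$ for some sink $v\in C$. For each port $(u,C)$ of an unlisted source with estimated slack above $\theta_1/2$, search from $u$ in the subgraph induced by

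$$F_C\cup\{w:\gamma(u,w)<\rho(u,C)\}.$$

Declare $u$ temporarily listed. Treat sinks likewise. Let $L_1$ be $L$ together with the pairs found.

*Step A.5 (continue).* Return $\mathit{advance}(j/2,y_2,\theta_1,L_1)$.

The procedure cannot tell whether its triple is valid, so we impose limits. Step A.4 is abandoned, and $y_2$ is returned, if it meets $j$ or more ports or if the sets $F_C$ have total size above $s$. If the construction of Lemma 5.2 or 6.2 fails or exceeds its time bound, the call returns $y$.

With these limits, Step A.4 takes $j(k+s)m^{o(1)}$ time and adds $O(j\kappa)$ pairs, which are discarded when the call returns. Hence a call, including its recursive calls, takes $j(k+s)m^{o(1)}$ expected time. We use only $j\le\kappa m^{o(1)}$, so $|L|\le km^{o(1)}$.

**Lemma 6.3.** If $(y,\theta,L)$ is valid, then $\mathit{advance}(j,y,\theta,L)$ returns prices of error at most $M^3\Lambda(\theta,j)$.

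*Proof.* By (V1), the clipping in this call cannot increase the error. We use induction on $j$; Lemma 6.2 is the basis.

Let $\Lambda_1=\Lambda(\theta,j/2)$ and $\Lambda_2=\Lambda(\theta,j)\le\Lambda_1$. By induction, Lemma 5.2 and Corollary 3.6, we have $t\le2\Lambda_1/M^3$. Also, the error of $y_2$ is at most $t+M\Lambda_2$.

Suppose that $t\le M\Lambda_2$. Whatever happens in Steps A.4 and A.5, the result is within $\theta_1\le2M^2\Lambda_2$ of $y_2$, and the lemma follows.

Now suppose that $t>M\Lambda_2$. Then

$$M\Lambda_2<t<4\theta_1<\Lambda_1\le4\theta .$$

We show that $(y_2,\theta_1,L_1)$ is valid. Condition (V1) holds, so estimates are accurate to $2\theta_1/M$.

Each port treated in Step A.4 has slack in $(\Lambda_2,\theta]$, so there are fewer than $j$ of them. By (6), each $w\in F_C$ has $\delta(w)>\theta_1/8-2\theta_1/M>\lambda_0$. Thus the step is not abandoned, and (V2) holds after it.

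For (V3), consider a path with $\sigma\le\theta_1/8$ from a newly listed source $u$ to a sink $v$. It lies in $C$, because $(u,C)$ is a port. Let $w$ be a vertex on it. If $\delta(w)<\theta_1/3$, then

$$\gamma(u,w)<11\theta_1/24-\delta(u)<\rho(u,C).$$

Otherwise $\delta(v)-\gamma(w,v)\ge5\theta_1/24$, and so $w\in F_C$. Thus the search from $u$ covers the path.

Since $\Lambda_1>\lambda_0$, the events with values in $[\Lambda_1,4\theta]$ have mass at least $j/2$. Those with values in $(\Lambda_2,4\theta_1]$ therefore have mass less than $j/2$. So $\Lambda(\theta_1,j/2)\le\Lambda_2$, and induction completes the proof. □

The complete algorithm starts with $(y,\eta)=\mathit{sharpen}(G,0)$ and repeats the following step until $\eta=0$.

*Round.* Perform Steps P.1–P.5. Replace $(y,\eta)$ by $\mathit{sharpen}\big(G,\mathit{advance}(j^*,y,\theta_0,\emptyset)\big)$.

The events of kinds (i), (iii) and (iv) with values above $\lambda_0$ have mass $O(\kappa\log^2m)$. We take $j^*=\kappa m^{o(1)}$ to be a power of two that exceeds this bound by at least $\kappa J$.

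**Theorem 6.4.** Consider a minimum-cost flow problem with $m$ arcs and real data, in which arcs of infinite capacity have nonnegative cost and there are at most $k\ge1$ nonzero demands and finite capacities. A Las Vegas algorithm finds an optimal flow, or detects infeasibility, in $(m\sqrt k+k^2)m^{o(1)}$ expected time. The algorithm is strongly polynomial.

*Proof.* When $\eta=0$, Corollary 3.6 guarantees that $y=y^*$, regardless of the random choices. Corollary 3.5, applied to the tight arcs, then gives an optimal flow.

We bound the number of rounds, assuming that all the statements made with high probability hold. Consider a round other than the last, and let $\theta_0'$ be the threshold of the next round.

If the initial triple is valid, let $\Lambda=\Lambda(\theta_0,j^*)$. Otherwise let $\Lambda=\lambda_0$, which then exceeds $\theta_0/M$. By the clipping and Lemma 6.3, $\mathit{advance}$ returns prices of error at most $\min\{2\theta_0,M^3\Lambda\}$. Hence

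$$0<\theta_0'<\theta_0\quad\text{and}\quad\theta_0'\le2\Lambda/M^2 .$$

*Case 1: $\Lambda\le2\lambda_0$.* The memberships with $|\delta|\ge\lambda_0$ weigh more than $s$. Apply Lemma 4.3 in each cluster, with $\tau=\lambda_0/4$ and the prices $y^*-y^*(z_C)$. It shows that memberships of total weight $\Omega(s/\log m)$ have predictions that are wrong by more than $\lambda_0/4$.

By (5), their chains do not survive at $\theta_0'$, and so never occur again. Weights only increase, and their total is $O(n)$. By Lemma 4.1, this case occurs at most $(n/s)m^{o(1)}\le\kappa m^{o(1)}$ times.

*Case 2: $\Lambda>2\lambda_0$.* The events with values in $[\Lambda,4\theta_0]$ have mass at least $j^*$, so at least $\kappa J$ of them are of kind (ii). Thus at least $\kappa$ terminals that are not permanently listed have a port with slack at least $\Lambda>\theta_0'+\lambda_0$.

By Lemma 5.1, their $\theta_0'$-balls have size at most $9s$. They are therefore permanently listed in the next round. This case occurs at most $k/\kappa\le\kappa$ times.

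So there are $\kappa m^{o(1)}$ rounds. Apart from the searches in Step P.2, each takes expected time

$$\big(m+\kappa(k+s)\big)m^{o(1)}=(m+k^{3/2})\,m^{o(1)}.$$

The searches take $O(ks\log m)=O(m\sqrt k\log m)$ time in total. If a source has no home, or the running time exceeds a suitable constant multiple of our bound, we restart. This changes the expected time by only a constant factor.

Every real number computed is a linear combination of the data with dyadic coefficients, formed by polynomially many additions, subtractions and halvings. So for rational data all numbers have polynomial length. □

## 7. Networks with Many Capacities

Call an instance *small-demand* if it is uncapacitated, has nonnegative real costs, and has integer demands bounded by $m^{O(1)}$. Let $A(m)$ be the time needed to find an optimal flow and optimal prices for such an instance with $O(m)$ arcs.

**Theorem 7.1.** For any $k$ with $1\le k\le m$, the minimum-cost circulation problem with real costs and finite real capacities can be solved in expected time

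$$O\big((m/k)A(m)\big)+\big(m^2/\sqrt k+mk\big)m^{o(1)}.$$

*Proof.* Remove the capacities and make the network strongly connected, as in Section 2. Let $n$ and $m$ refer to the resulting network.

We use Orlin's contraction principle [13]. Suppose that $f'$ is optimal for demands $b'$ with $\|b-b'\|_1\le2n\Delta$. An optimal flow for $b$ is obtained from $f'$ by sending at most $2n\Delta$ units along shortest residual paths. So every arc with $f'(e)>2n\Delta$ is tight under all optimal prices for $b$.

We may therefore replace the costs by the optimal reduced costs for $b'$ and contract these arcs. Optimal prices for the contracted network yield optimal prices for the original one. After the contraction, every demand has magnitude at most $B\Delta$, where $B=2n(m+1)$.

While more than $k$ demands are nonzero, let $\Delta$ be the $(k+1)$-st largest magnitude of a demand, and perform the following two steps.

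*Step 1.* Keep the $k$ largest demands, omit the others, and balance the total at one vertex. Solve this instance by Theorem 6.4, whose algorithm also supplies optimal prices, and contract. All demands now have magnitude at most $B\Delta$.

*Step 2.* Let $\Delta'=\Delta/B'$, where $B'$ is the least power of two above $B$. Round the demands to multiples of $\Delta'$, keeping the total zero. In units of $\Delta'$ this is a small-demand instance. Solve it and contract.

All demands now have magnitude less than $\Delta$. Thus each of the $k+1$ vertices of largest demand has been merged with another vertex, and there are only $O(m/k)$ repetitions. A last use of Theorem 6.4 gives optimal prices, and Corollary 3.5 gives a flow on the tight arcs. □

**Corollary 7.2.** If $A(m)\le m^{2-\delta+o(1)}$ for a constant $0<\delta\le2/3$, then the minimum-cost circulation problem with real costs and finite real capacities can be solved in $m^{2-\delta/2+o(1)}$ expected time.

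*Proof.* Take $k=\lceil m^{1-\delta/2}\rceil$. □

## 8. Remarks

Theorem 6.4 shows that a minimum-cost flow with real data does not require one shortest path computation for each demand or capacity. The saving comes from the cost-scaling loop. Failed predictions that affect few vertices are repaired on small networks, and failures that affect many vertices are rare. The data structures in Section 3 have large overhead, and we do not expect the algorithm to be practical.

The two terms in (3) have different origins. The first balances the number of rounds against the cost of the permanent lists. The second arises because even the smallest networks $Q_j$ contain all $k$ terminals. Removing the second term would give an $m^{3/2+o(1)}$ bound for all $k$.

We have not obtained an unconditional subquadratic bound when every arc has its own capacity. By Corollary 7.2, such a bound exists if and only if one exists for small-demand instances. In particular, $A(m)\le m^{4/3+o(1)}$ would give $m^{5/3+o(1)}$ in general. A natural approach is to dualize Section 3, replacing cycles and paths by cuts.

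## 9. References

[1] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, "Finding minimum-cost flows by double scaling," Report STAN-CS-88-1227, Stanford University, 1988; *Math. Programming* 53 (1992), 243–266.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, "Maintaining information in fully dynamic trees with top trees," *ACM Trans. Algorithms* 1 (2005), 243–264.

[3] S. Baswana, S. Khurana, and S. Sarkar, "Fully dynamic randomized algorithms for graph spanners," *ACM Trans. Algorithms* 8 (2012), Article 35.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proc. 64th IEEE Symp. on Foundations of Computer Science* (2023).

[5] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow," *Proc. 56th ACM Symp. on Theory of Computing* (2024). Result (B) is their min-ratio cycle solver.

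[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. 63rd IEEE Symp. on Foundations of Computer Science* (2022); arXiv:2203.00671.

[7] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.* 55 (1997), 441–453.

[8] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, "From incremental transitive cover to strongly polynomial maximum flow," arXiv:2510.20368, 2025.

[9] D. Gamarnik, D. Shah, and Y. Wei, "Belief propagation for min-cost network flow: convergence and correctness," *Oper. Res.* 60 (2012), 410–428.

[10] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.* 15 (1990), 430–466.

[11] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. Assoc. Comput. Mach.* 42 (1995), 321–328.

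[12] R. Kyng, S. Meierhans, and M. Probst Gutenberg, "A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications," *Proc. 56th ACM Symp. on Theory of Computing* (2024). Result (C) is their theorem on low-diameter trees.

[13] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.* 41 (1993), 338–350.

[14] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoret. Comput. Sci.* 381 (2007), 183–196.

[15] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. System Sci.* 26 (1983), 362–391.

[16] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5 (1985), 247–255.

[17] M. Thorup and U. Zwick, "Approximate distance oracles," *J. Assoc. Comput. Mach.* 52 (2005), 1–24.

[18] "Maximum flow and minimum-cost flow in near-linear time," preprint, arXiv:2612.21496, 2026.
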